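# When Fixing the NTK Hurts: From Kernel Weights to the Learning Curve of Minimum-Norm ReLU Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Training a wide two-layer ReLU network to the global optimum of the weight decay objective amounts to learning the weights of a mixture of kernels. The Neural Tangent Kernel (NTK) leaves these weights uniform. Petrini, Cagnetta, Vanden-Eijnden and Wyart predicted, by a heuristic argument, that such feature learning is harmful for smooth targets on $\mathbb S^{d-1}$. From $n$ noiseless samples, the minimum-norm network should have squared test error $n^{-(d+2)/(d-1)}$, against $n^{-2d/(d-1)}$ for the NTK. We prove this prediction in every dimension, up to logarithmic factors, for all sufficiently smooth even targets. These include the constant function and the even Gaussian fields of their model with smoothness $\nu>\frac{d+2}{2}+\frac13$. The main step is the upper bound for the network, which no estimate based only on the norm of the target can give. We show that at the resolution of the sample, the learned kernel weights are spread almost as evenly as the NTK weights. The predicted upper bound for rougher targets remains open.

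## 1 Introduction

Wide two-layer networks have two tractable descriptions. In the lazy regime, training is regression with the NTK [3]. With weight decay, the global optimum solves a convex program [4, 5]. Dwaraknath, Ergen and Pilanci [1] related the two through Multiple Kernel Learning (MKL). They showed that the NTK is a mixture of masking kernels weighted by solid angles, and that the convex program of a gated ReLU network optimizes the weights of this mixture. The optimized kernel is therefore at least as good on the training objective.

On test data the order can be reversed. Petrini et al. [2] proposed exact learning curve exponents for both regimes on the sphere, and used them to explain why feature learning can harm fully connected networks. In dimension $d\ge3$ their derivation rests on an ansatz for the harmonic coefficients of the predictor. To our knowledge, their exponent for the convex program has not been proved in any such dimension, even for a constant target. We prove it for smooth targets by comparing the learned MKL weights with those of the NTK.

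**Notation and Preliminaries.** Fix $d\ge2$ and put $D=d-1$ and $s=(d+2)/2$. Let $\tau$ be the uniform probability measure on $\mathbb S=\mathbb S^{d-1}$, and let $\|\cdot\|_p$ be the norm of $L^p(\tau)$. The inputs $x_1,\dots,x_n$ are i.i.d. from $\tau$, and $\|h\|_n^2=\frac1n\sum_i h(x_i)^2$. We write $\Pi_\ell$ for the projection onto spherical harmonics of degree $\ell$, and $\|h\|_{\mathcal H^a}^2=\sum_\ell(1+\ell)^{2a}\|\Pi_\ell h\|_2^2$. A signed measure $\mu$ has total variation norm $\|\mu\|$, and a function $g$ is identified with the measure $g\tau$. Constants $c,C$, and those hidden in $\lesssim$ and $\asymp$, depend only on $d$ unless stated otherwise.

A network is a function
$$f(x)=T\mu(x)+v^\top x,\qquad T\mu(x):=\int_{\mathbb S}(w^\top x)_+\,d\mu(w). \tag{1}$$
It has $m$ neurons if $\mu$ consists of $m$ atoms. Unless stated otherwise, the target is $f^*(x)=Tg(x)+v_*^\top x$ with $g\in L^2$ even. We treat two settings together:

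- There is no skip connection and the target is even, so $v=v_*=0$.
- The vector $v$ is a free, unpenalized parameter and $v_*$ is arbitrary.

"With high probability" means with probability at least $1-2e^{-\log^2n}$ over the inputs, for all $n\ge n_0(d)$.

**Our Contributions.**

- In Section 3, we introduce an MKL norm whose weights are pinned to the NTK weights on small cells, and we bound the test error in terms of it (Theorem 3.3).
- In Section 4, we show that an accurate network whose norm barely exceeds that of the target has a small pinned norm, apart from a part of small mass (Theorem 4.1).
- In Section 5, we combine these two facts into a test error bound for every global minimizer (Theorem 5.1).
- In Section 6, we conclude that **the minimum-norm network has learning curve exponent $(d+2)/(d-1)$ on smooth targets**, as predicted in [2] (Corollary 6.3 and Theorem 6.4). We also show that every minimizer needs at least of order $n/\log^3n$ neurons.

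All proofs are in the supplementary material.

## 2 Convex Programs, the NTK and Learning Curves

### 2.1 The Convex Program

At width larger than $n$, training with weight decay is equivalent to
$$\min_{\mu,v}\ \|f-f^*\|_n^2+\lambda\|\mu\|, \tag{2}$$
see [4, 5]. For $\lambda=0$ we read (2) as minimizing $\|\mu\|$ subject to $f(x_i)=f^*(x_i)$ for all $i$. This is the feature regime of [2]. By Carathéodory's theorem, some minimizer has at most $n$ neurons. Comparison with the target shows that every minimizer satisfies
$$\|\hat\mu\|\le\|g\|_1,\qquad\|\hat f-f^*\|_n^2\le\lambda\|g\|_1. \tag{3}$$

The operator $T$ is diagonal in spherical harmonics [4, Appendix D]:
$$\Pi_\ell T\mu=t_\ell\,\Pi_\ell\mu,\qquad |t_\ell|\asymp(1+\ell)^{-s}\ \text{ for }\ell\in\{0,1,2,4,6,\dots\}, \tag{4}$$
and $t_\ell=0$ for the other $\ell$. Our targets are thus exactly the even functions in $\mathcal H^s$ plus linear functions.

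### 2.2 The Neural Tangent Kernel

The masking feature of a gate $w$ is $\mathbf 1\{w^\top x\ge0\}\,x$. The uniform mixture of the corresponding kernels is the NTK of [1]:
$$H(x,x')=\int\mathbf 1\{w^\top x\ge0\}\,\mathbf 1\{w^\top x'\ge0\}\,x^\top x'\,d\tau(w).$$
The masking feature is the gradient of $(w^\top x)_+$ in $w$. Splitting this gradient into radial and tangential parts shows that $H$ has eigenvalues $(1+\ell(\ell+d-2))\,t_\ell^2$. The nonzero ones are of order $(1+\ell)^{-d}$.

The NTK of [2] is a positive multiple of $H$ plus a kernel with eigenvalues $t_\ell^2$, so its eigenvalues have the same order. Our statements apply to either kernel. The NTK predictor is the interpolant of least kernel norm.

### 2.3 The Predicted Learning Curves

In [2] the target is a centered Gaussian field, independent of the inputs. Its coefficients in an orthonormal harmonic basis are independent, with variance $c_\ell$ in degree $\ell$. For a smoothness parameter $\nu>0$, we take
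$$c_\ell\asymp(1+\ell)^{-2\nu-D}\ \text{ for even }\ell,\qquad c_\ell=0\ \text{ for odd }\ell\ge3. \tag{5}$$
The prediction is that $\bar\epsilon(n)=\mathbb E_{f^*}\|\hat f-f^*\|_2^2$ decays as $n^{-\beta}$, where
$$\beta_{\rm NTK}=\frac{\min\{2d,\,2\nu\}}{d-1},\qquad\beta_{\rm feature}=\frac{\min\{d+2,\,2\nu\}}{d-1}. \tag{6}$$
It is made under the assumption that the minimizer is unique and has at most $n$ neurons. The evidence is an analysis on the circle and numerical experiments, including the constant target for $d=2,3,5$.

Rigorous work on (2) and its Euclidean versions includes convergence of minimum-norm interpolants [8] and near-minimax rates under label noise [9]. Li, Shi and Zhou [10] recently proved interpolation estimates in terms of the fill distance for targets in weighted variation spaces. The rates in [9, 10] hold for every target of finite network norm. In our setting, a bound that is uniform over a ball of that norm cannot have an exponent above $(d+1)/(d-1)$ (Proposition 5.2). Proving (6) therefore requires information about where the minimizer places its neurons.

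## 3 Multiple Kernel Learning with Pinned Weights

A probability measure $\eta$ on the gates defines the kernel $\int(w^\top x)_+(w^\top x')_+\,d\eta(w)$. In this kernel, the representation $T\mu$ has squared cost $\int(d\mu/d\eta)^2d\eta$. The variational formula behind MKL [1, 6, 7] is
$$\|\mu\|^2=\min_\eta\int\Big(\frac{d\mu}{d\eta}\Big)^2d\eta, \tag{7}$$
with optimal weights $\eta=|\mu|/\|\mu\|$. The lazy regime uses $\eta=\tau$. We work between these two choices.

For an integer $N\ge1$, partition $\mathbb S$ into the Voronoi cells $Q$ of a maximal $\frac1{2N}$-separated set $\{w_Q\}$. Each cell has diameter at most $1/N$. Its *NTK weight* is its solid angle $\tilde\eta_Q=\tau(Q)\asymp N^{-D}$.

**Definition 3.1.** The *pinned norm* of $\mu$ is given by
$$\Lambda_N(\mu)^2:=\min_{\eta:\ \eta(Q)=\tilde\eta_Q\ \forall Q}\int\Big(\frac{d\mu}{d\eta}\Big)^2d\eta=\sum_Q\frac{|\mu|(Q)^2}{\tilde\eta_Q}.$$

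The equality is the Cauchy–Schwarz inequality on each cell. The weights may be learned freely inside a cell, but no weight may move between cells. Note that $\Lambda_N$ is a norm, that it is finite on finite networks, and that $\Lambda_N(g)\le\|g\|_2$.

Pinning matters for the high frequencies of a network. Fix a smooth $\chi:[0,\infty)\to[0,1]$ equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. Let $V_N=\sum_\ell\chi(\ell/N)\Pi_\ell$ and $R_N=(I-V_N)T$. Then $R_N\mu(x)=\int r_N(w,x)\,d\mu(w)$, where $r_N(w,\cdot)$ is the high-frequency part of the neuron $w$.

**Lemma 3.2.** *Let $\kappa(w,x)=(1+N|w^\top x|)^{-1}$. For $x,w,w'\in\mathbb S$ with $|w-w'|\le1/N$,*
$$|r_N(w,x)|\lesssim N^{-1}\kappa(w,x),\qquad|r_N(w',x)-r_N(w,x)|\lesssim|w-w'|\,\kappa(w,x)^2 .$$

At high frequencies, an input therefore sees mainly the gates whose masks switch within distance $1/N$ of it. Pinned weights give these gates total weight $O(1/N)$, while free weights can give them weight one. This accounts for the factor $\sqrt N$ between the last two terms below.

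**Theorem 3.3.** *Fix $N$ and let $\theta=(N^D\log^3n/n)^{1/2}$. With high probability, for all spherical polynomials $p$ of degree at most $2N$ and all signed measures $\mu_1,\mu_2$, the function $h=p+R_N\mu_1+R_N\mu_2$ satisfies*
$$\|h\|_2\le2\|h\|_n+C\theta\Big(\|p\|_2+N^{-s}\Lambda_N(\mu_1)+N^{1/2-s}\|\mu_2\|\Big).$$

The proof bounds a Rademacher complexity and applies the optimistic rate of Srebro, Sridharan and Tewari [11]. Separating a low-dimensional part from a norm-bounded tail is a familiar step in the analysis of interpolators [12].

## 4 The Learned Weights Are Spread Like the NTK Weights

Nothing in (2) pins the weights, so we must show that they spread out on their own. For real $L\ge1$, let $P_L=\sum_\ell e^{-\ell/L}\Pi_\ell$ be Poisson smoothing at scale $1/L$, and define
$$\omega_L(g):=\|g\|_1-\|P_Lg\|_1\ge0 .$$
This is the mass of $g$ that cancels under smoothing. It vanishes when $g$ has one sign.

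**Theorem 4.1.** *Let $f$ be any network (1). Put $\varepsilon=\|f-f^*\|_2$ and $\Delta=(\|\mu\|-\|g\|_1)_+$. For $1\le L\le N$, the cells can be divided into two groups such that the restrictions $\mu_1,\mu_2$ of $\mu$ to the two groups satisfy*
$$\Lambda_N(\mu_1)\lesssim\|g\|_2+N^s\varepsilon,\qquad\|\mu_2\|\lesssim\Delta+\omega_L(g)+L^s\varepsilon .$$

The idea is as follows. A small test error forces the local averages of $\mu$ to be close to $g$. The weights $|\mu|$ can then pile up only where positive and negative neurons cancel. Such cancellation uses up norm, and the network needs almost all of its norm to reproduce $g$.

## 5 Analysis of Test Error

Theorem 3.3 bounds the error by the spread of the weights, and Theorem 4.1 bounds the spread by the error. When $\theta$ is a small constant, the two inequalities close on each other.

**Theorem 5.1 (Test Error of Near-Optimal Networks).** *There is $c_d>0$ such that, with*
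$$N=\big\lfloor c_d\,(n/\log^3n)^{1/D}\big\rfloor,\qquad L=N^{(d+1)/(d+2)},$$
*the following holds with high probability, simultaneously for all targets $f^*$ and all networks $f$:*
$$\|f-f^*\|_2\le4\|f-f^*\|_n+CN^{-s}\Big(\|g\|_2+\sqrt N\,\big(\omega_L(g)+\Delta\big)\Big).$$

By (3), every global minimizer has $\Delta=0$. The dependence on $\Delta$ is sharp up to logarithms.

**Proposition 5.2.** *For any $n$ inputs there is a measure $\gamma$ with $\|\gamma\|\le1$ such that $T\gamma$ is smooth and even, vanishes at every input, and satisfies $\|T\gamma\|_2^2\gtrsim n^{-(d+1)/(d-1)}$.*

For the target $T\gamma$ all labels are zero, so the zero network is a minimizer. This gives the barrier mentioned in Section 2.3. Adding a multiple of $T\gamma$ to any nonzero even target also shows that solving (2) within a constant factor does not guarantee the exponent in (6).

## 6 The Learning Curves of the Two Regimes

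We need two complementary estimates, both proved by classical methods. The first uses a fooling function, as in lower bounds for cubature [13]. Related saturation results are known for zonotopes [14] and for networks with prescribed neurons [15]. The second uses Schaback's doubling argument [16].

**Lemma 6.1.** *Let $k(w^\top x)$ be a continuous kernel whose eigenvalues satisfy $|k_\ell|\gtrsim(1+\ell)^{-a}$ for even $\ell$, where $a>0$. Suppose that the even part of $f^*$ is $\int k(w^\top x)g(w)\,d\tau(w)$ for a nonzero even $g\in L^2$. Then there is $c_*>0$ such that, for every $m\ge1$ and all $a_j\in\mathbb R$, $w_j\in\mathbb S$ and $v\in\mathbb R^d$,*
$$\Big\|f^*-\sum_{j=1}^ma_jk(w_j^\top\cdot)-v^\top\cdot\Big\|_2\ge c_*m^{-a/D}.$$

**Lemma 6.2.** *With high probability, for all $a\in[d/2,d]$ and all $f^*\in\mathcal H^a$ that are even up to a linear term, the NTK predictor satisfies*
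$$\|\hat f_{\rm NTK}-f^*\|_2\lesssim(\log^3n/n)^{a/D}\,\|f^*\|_{\mathcal H^a}.$$

Set $\alpha_d=\frac{d+2}{4(d+1)}$, which lies in $(\frac14,\frac13]$.

**Corollary 6.3 (Fixed Targets).** *Let $g\ne0$, and suppose that $g$ has one sign or that $f^*\in\mathcal H^{s+2\alpha_d}$. Let $0\le\lambda\le n^{-(d+2)/(d-1)}$. There are $c_*,C_*>0$, depending on $f^*$ and $d$, such that with high probability:*

1. *Every minimizer of (2) satisfies $\|\hat f-f^*\|_2^2\le C_*(\log^3n/n)^{(d+2)/(d-1)}$.*
2. *Every minimizer with at most $n$ neurons satisfies $\|\hat f-f^*\|_2^2\ge c_*n^{-(d+2)/(d-1)}$.*
3. *No minimizer has fewer than $c_*n/\log^3n$ neurons.*

This covers the constant target in every dimension. The third statement shows that Carathéodory's bound on the width is tight up to logarithms for these targets.

**Theorem 6.4 (Gaussian Targets).** *Consider the model (5) with $\lambda=0$ and any measurable choice of minimizer. The following hold with high probability, with constants depending on $d$ and $(c_\ell)$.*

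1. *If $\nu>s+\alpha_d$, and either $c_1=0$ or there is a skip connection, then $\bar\epsilon(n)\le C(\log^3n/n)^{\beta_{\rm feature}}$.*
2. *For every $\nu>0$, if the chosen minimizer has at most $n$ neurons, then $\bar\epsilon(n)\ge c\,n^{-\beta_{\rm feature}}$.*
3. *If $\nu>d/2$, the NTK predictor has $\bar\epsilon(n)=n^{-\beta_{\rm NTK}+o(1)}$.*

**Remark 6.5 (Suboptimality of the Learned Kernel).** For $d\ge3$, statements 2 and 3 show that the NTK wins by a power of $n$ whenever $\nu>s$. This is the whole range in which (6) predicts that it does.

The same conclusion holds for the optimal masking kernel of [1], at any regularization strength. A gated unit $\mathbf 1\{w^\top x\ge0\}u^\top x$ is the $L^2$ limit of $t^{-1}[((w+tu)^\top x)_+-(w^\top x)_+]$ as $t\to0$. Lemma 6.1 with $m=2n$ therefore applies to every gated network with at most $n$ gates.

## 7 Discussion and Limitations

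We determined the exponent at which minimum-norm ReLU networks saturate on smooth targets. The lower bound comes from the sparsity of the learned kernel weights. The upper bound comes from the fact that these sparse weights are evenly spread. In the setting of Corollary 6.3, Theorem 4.1 shows that after discarding mass $O(N^{-1/2})$ they satisfy $\sum_Q\eta(Q)^2/\tilde\eta_Q=O(1)$, on a partition with about $n/\log^3n$ cells.

We do not prove all of (6). The upper bound for the network remains open for $\nu\le s+\alpha_d$. This range consists of the rough targets $\nu\le s$, for which the two regimes are predicted to tie, and an interval of length at most $1/3$. Our upper and lower bounds differ by a logarithmic factor, so we do not obtain the asymptotic constant proposed in [2]. Without a skip connection, our upper bound requires an even target. Finally, the lower bound concerns minimizers with at most $n$ neurons. Such minimizers always exist, and they are the ones considered in [2].

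# Supplementary Material

## A Proofs and Theoretical Results

### A.1 Standard Tools

Besides (4), we use the following facts. Throughout, the $\sigma_i$ are independent uniform signs.

**Localization** [17, Section 2.6]. The kernel of $V_N$ satisfies
$$|V_N(x,u)|\lesssim N^D(1+N|x-u|)^{-D-2}. \tag{8}$$

**Poisson kernel.** With $q=e^{-1/L}$, the kernel of $P_L$ is $(1-q^2)/|qw-w'|^d$. It is positive and symmetric, and it has integral one. Since $|qw-w'|^2=(1-q)^2+q|w-w'|^2$,
$$P_L(w,w')\asymp L^D(1+L|w-w'|)^{-d}. \tag{9}$$
The Poisson operators form a semigroup of $L^1$ contractions. Hence $\|P_L\mu\|_1\le\|P_N\mu\|_1$ for $L\le N$.

**Chaining** [18, Chapter 8]. Let $Z$ be a continuous process on a subset of $\mathbb R^d$ of diameter at most $\rho$, whose increments have subgaussian norm at most $b|w-w'|$. Dudley's inequality gives $\mathbb E\sup_{w,w'}|Z(w)-Z(w')|^2\lesssim b^2\rho^2$. The Vapnik–Chervonenkis bound gives $\mathbb E\sup_A|\sum_{i\le m}\sigma_i\mathbf 1\{x_i\in A\}|\lesssim\sqrt m$ for any $m$ points, where $A$ ranges over affine halfspaces.

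**Optimistic rate** [11, Theorem 1]. For a class $\mathcal F$ of continuous functions bounded by $B$, let
$$\mathfrak R_m(\mathcal F)=\sup_{x_1,\dots,x_m}\mathbb E\sup_{h\in\mathcal F}\frac1m\Big|\sum_{i\le m}\sigma_ih(x_i)\Big|.$$
Applied to the squared loss, the theorem implies that with probability at least $1-\delta$, every $h\in\mathcal F$ satisfies
$$\|h\|_2^2\le2\|h\|_n^2+C\Big(\mathfrak R_n(\mathcal F)^2\log^3n+\frac{B^2\log(1/\delta)}n\Big).$$
Suppose that $\mathfrak R_m(\mathcal F)\lesssim m^{-1/2}$ for all $m$. The case $m=1$ gives $B\lesssim1$. Taking $\delta=e^{-\log^2n}$, we obtain with high probability
$$\|h\|_2\le2\|h\|_n+C(\log^3n/n)^{1/2}\qquad\text{for all }h\in\mathcal F. \tag{10}$$

### A.2 Proof of Lemma 3.2

For $|w|\le1$, let $\Phi(w,\cdot)$ be the result of applying $I-V_N$ to each coordinate of the masking feature of $w$. Since $V_N$ fixes linear functions,
$$\Phi(w,x)=\int V_N(x,u)\big(\mathbf 1\{w^\top x\ge0\}-\mathbf 1\{w^\top u\ge0\}\big)\,u\,d\tau(u).$$
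Where the two masks differ, $|w^\top x|+|w^\top u|\le|x-u|$. Integrating (8) in polar coordinates gives, for $j=0,1$,
$$\int_{|x-u|\ge|w^\top x|}|V_N(x,u)|\,|x-u|^j\,d\tau(u)\lesssim N^{-j}\kappa(w,x)^{2-j}.$$
Since $r_N(w,x)=w^\top\Phi(w,x)$, the case $j=1$ proves the first claim. The case $j=0$ gives $|\Phi(w,x)|\lesssim\kappa(w,x)^2$.

Let $w_t=w+t(w'-w)$. For every $u$,
$$(w'^\top u)_+-(w^\top u)_+=\int_0^1\mathbf 1\{w_t^\top u\ge0\}\,(w'-w)^\top u\,dt.$$
Applying $I-V_N$ gives $r_N(w',x)-r_N(w,x)=\int_0^1(w'-w)^\top\Phi(w_t,x)\,dt$. As $|w_t-w|\le1/N$, we have $\kappa(w_t,x)\le2\kappa(w,x)$. This proves the second claim. ∎

### A.3 Proof of Theorem 3.3

Fix arbitrary points $x_1,\dots,x_m\in\mathbb S$ and put $Z(w)=\sum_i\sigma_ir_N(w,x_i)$. Then $\sum_i\sigma_iR_N\mu(x_i)=\int Z\,d\mu$. We bound three Rademacher sums.

*Polynomials.* The polynomials of degree at most $2N$ form a rotation invariant space of dimension $O(N^D)$. Its reproducing kernel equals the dimension on the diagonal. Therefore
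$$\mathbb E\sup_{\|p\|_2\le1}\Big|\sum_i\sigma_ip(x_i)\Big|\lesssim\sqrt m\,N^{D/2}. \tag{11}$$

*Pinned weights.* Let $b_Q^2=\sum_i\kappa(w_Q,x_i)^2$. By Lemma 3.2, $\mathbb EZ(w_Q)^2\lesssim b_Q^2/N^2$, and the increments of $Z$ on $Q$ have subgaussian norm $O(b_Q|w-w'|)$. Chaining gives $\mathbb E\sup_QZ^2\lesssim b_Q^2/N^2$.

The density of $w^\top x$ under $\tau$ is bounded on $[-\frac12,\frac12]$. Hence, for every $x$,
$$\sum_Q\tilde\eta_Q\,\kappa(w_Q,x)^2\le4\int\kappa(w,x)^2d\tau(w)\lesssim N^{-1}.$$
By Cauchy–Schwarz,
$$\Big|\int Z\,d\mu\Big|\le\sum_Q|\mu|(Q)\sup_Q|Z|\le\Lambda_N(\mu)\Big(\sum_Q\tilde\eta_Q\sup_QZ^2\Big)^{1/2}.$$
Taking expectations and using Jensen's inequality,
$$\mathbb E\sup_{\Lambda_N(\mu)\le1}\Big|\int Z\,d\mu\Big|\lesssim\sqrt m\,N^{-3/2}. \tag{12}$$

*Free weights.* By rotation invariance, $r_N(w,x)=\varrho(w^\top x)$ for a continuous function $\varrho$. Move $w$ along a half great circle from $x$ to $-x$. By Lemma 3.2, the total variation of $\varrho$ is at most
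$$C\int_0^\pi(1+N|\cos t|)^{-2}dt\lesssim N^{-1},$$
and $|\varrho(-1)|\lesssim N^{-1}$. We can write $\varrho(w^\top x)=\varrho(-1)+\int_{-1}^1\mathbf 1\{w^\top x\ge t\}\,d\varrho(t)$. The bound for halfspaces then gives
$$\mathbb E\sup_{\|\mu\|\le1}\Big|\int Z\,d\mu\Big|=\mathbb E\sup_w|Z(w)|\lesssim\sqrt m\,N^{-1}. \tag{13}$$

Let $\mathcal F$ consist of the functions $p+R_N\mu_1+R_N\mu_2$ for which
$$A:=N^{D/2}\|p\|_2+N^{-3/2}\Lambda_N(\mu_1)+N^{-1}\|\mu_2\|\le1 .$$
By (11)–(13), $\mathfrak R_m(\mathcal F)\lesssim m^{-1/2}$ for all $m$. For a general triple with $A>0$, apply (10) to $h/A$. Since $s=(D+3)/2$, this is the stated inequality. ∎

### A.4 Proof of Theorem 4.1

Let $\mu_{\rm e}$ be the even part of $\mu$, and let $\xi$ be the even part of $|\mu|$. Then $|\mu_{\rm e}|\le\xi$, $|\mu|\le2\xi$ and $\|\xi\|=\|\mu\|$.

For even $\ell$ we have $\Pi_\ell(f-f^*)=t_\ell\Pi_\ell(\mu_{\rm e}-g)$, and $\mu_{\rm e}-g$ has no odd harmonics. By (4), for every $M\ge1$,
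$$\|P_M(\mu_{\rm e}-g)\|_2\lesssim\varepsilon\sup_\ell(1+\ell)^se^{-\ell/M}\lesssim M^s\varepsilon. \tag{14}$$

Write $P_N\xi=u_1+u_2$ with $u_1=|P_N\mu_{\rm e}|$. The kernel is positive, so $u_2\ge0$. Taking $M=N$ in (14) gives
$$\|u_1\|_2\le\|g\|_2+CN^s\varepsilon. \tag{15}$$
The semigroup property, followed by (14) with $M=L$, gives
$$\int u_2\,d\tau=\|\mu\|-\|P_N\mu_{\rm e}\|_1\le\|\mu\|-\|P_L\mu_{\rm e}\|_1\le\Delta+\omega_L(g)+CL^s\varepsilon. \tag{16}$$

By (9), $P_N(w,w')\gtrsim N^D$ when $w$ and $w'$ lie in the same cell. Since $\tau(Q)\asymp N^{-D}$,
$$|\mu|(Q)\le2\xi(Q)\lesssim\int_QP_N\xi\,d\tau=\int_Qu_1\,d\tau+\int_Qu_2\,d\tau .$$
Put $Q$ in the first group if $\int_Qu_2\,d\tau\le\int_Qu_1\,d\tau$, and in the second group otherwise. In the first group, Cauchy–Schwarz gives $|\mu|(Q)^2/\tilde\eta_Q\lesssim\int_Qu_1^2\,d\tau$. In the second group, $|\mu|(Q)\lesssim\int_Qu_2\,d\tau$. Summing over each group and using (15) and (16) proves the theorem. ∎

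### A.5 Proof of Theorem 5.1

Work on the event of Theorem 3.3, which depends only on the inputs. Let $h=f-f^*$ and $\varepsilon=\|h\|_2$, and take $\mu_1,\mu_2$ from Theorem 4.1. Since $I-V_N$ annihilates linear functions,
$$h=V_Nh+R_N(\mu_1-g)+R_N\mu_2 .$$
Here $\|V_Nh\|_2\le\varepsilon$ and $\Lambda_N(\mu_1-g)\le\Lambda_N(\mu_1)+\|g\|_2$. The two theorems give
$$\varepsilon\le2\|h\|_n+C_1\theta\Big(\varepsilon+N^{-s}\|g\|_2+N^{1/2-s}\big(\Delta+\omega_L(g)+L^s\varepsilon\big)\Big),$$
where $C_1$ depends only on $d$ and not on the choice of $N$.

Our choice of $L$ gives $L^s=N^{s-1/2}$, so the coefficient of $\varepsilon$ on the right is $2C_1\theta$. Our choice of $N$ gives $\theta\le c_d^{D/2}$. Choose $c_d$ so that $2C_1c_d^{D/2}\le\frac12$, and choose $n_0$ so that $N\ge1$ for $n\ge n_0$. Since $\varepsilon$ is finite, we can subtract $\varepsilon/2$ from both sides to obtain the claim. ∎

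### A.6 Proof of Proposition 5.2

Let $\rho=cn^{-1/D}\le1$, with $c$ so small that the closed caps of radius $\rho$ around the points $\pm x_i$ do not cover $\mathbb S$. Rotate an uncovered point to $e_d$, and write $x=(u,z)\in\mathbb R^{D}\times\mathbb R$.

Fix a smooth even function $b$ on $\mathbb S$ that equals $1$ where $|u|\le|z|/2$ and $0$ where $|u|\ge|z|$. By (4), $b=T\gamma_0$ for a smooth $\gamma_0$. This formula extends $b$ to a positively homogeneous function on $\mathbb R^d$.

Let $A=\mathrm{diag}(1,\dots,1,\rho)$. Since $|Aw|\le1$, the smooth even function
$$b(Ax)=\int\big((Aw)^\top x\big)_+\,d\gamma_0(w)$$
is a network of norm at most $\|\gamma_0\|$. It vanishes where $|u|\ge\rho|z|$, and hence at all the inputs. Where $|u|\le\rho|z|/2$ it equals $|Ax|\ge\rho$, and this set has measure $\gtrsim\rho^D$. Its squared $L^2$ norm is therefore $\gtrsim\rho^{D+2}$. Dividing by $\|\gamma_0\|$ completes the proof. ∎

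### A.7 Proof of Lemma 6.1

In this proof, constants may depend on $g$, $k$ and $a$. Choose an even spherical polynomial $\psi$ with $\int\psi g\,d\tau=1$. Let $\rho=c'm^{-1/D}$ with $0<c'\le1$.

Take the indicator of the points at distance more than $\rho$ from every $\pm w_j$. Convolve it with a standard smooth zonal mollifier of radius $\rho$, and call the result $\zeta$. This function is even and takes values in $[0,1]$, and its derivatives of order $i$ are $O(\rho^{-i})$. It vanishes at each $w_j$ and equals $1$ outside a set of measure $O(m\rho^D)$.

Put $\varphi=\psi\zeta$. For $c'$ small enough, independently of $m$ and the $w_j$,
$$\int\varphi g\,d\tau\ge1-C\|\psi\|_\infty\|g\|_2(m\rho^D)^{1/2}\ge\tfrac12 .$$
Interpolation between integer Sobolev orders gives $\|\varphi\|_{\mathcal H^a}\lesssim\rho^{-a}$.

Let $\mu=\sum_ja_j\delta_{w_j}$, and let $h$ be the function whose norm we are bounding. Since $\varphi$ is smooth and even and $\int\varphi\,d\mu=0$,
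$$\tfrac12\le\int\varphi\,d(g\tau-\mu)=\sum_{\ell\text{ even}}k_\ell^{-1}\langle\Pi_\ell h,\Pi_\ell\varphi\rangle\lesssim\|h\|_2\|\varphi\|_{\mathcal H^a}\lesssim\|h\|_2\,m^{a/D}.\qquad∎$$

### A.8 Proof of Lemma 6.2

The kernel norm $\|\cdot\|_K$ is equivalent to the $\mathcal H^{d/2}$ norm on functions that are even up to a linear term. The harmonics of degree $\ell\ge1$ have dimension $O(\ell^{d-2})$. The part of $\mathcal H^{d/2}$ in degrees above $N$ therefore has a reproducing kernel with diagonal $O(\sum_{\ell>N}\ell^{-2})=O(1/N)$. Its unit ball has $\mathfrak R_m\lesssim(Nm)^{-1/2}$.

Combine this with (11) and (10), as in A.3. With high probability, every $h\in\mathcal H^{d/2}$ satisfies
$$\|h\|_2\le2\|h\|_n+C\theta\big(\|h\|_2+N^{-d/2}\|h\|_{\mathcal H^{d/2}}\big).$$
Choose $N\asymp(n/\log^3n)^{1/D}$ with $C\theta\le\frac12$, and let $h=f^*-\hat f_{\rm NTK}$. Since $\|h\|_n=0$, we get $\|h\|_2\lesssim N^{-d/2}\|h\|_K$. As $0\le d-a\le d/2$, Hölder's inequality then gives $\|h\|_{\mathcal H^{d-a}}\lesssim N^{d/2-a}\|h\|_K$.

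The predictor is an orthogonal projection of $f^*$ in the kernel inner product, so
$$\|h\|_K^2=\langle h,f^*\rangle_K\lesssim\|h\|_{\mathcal H^{d-a}}\|f^*\|_{\mathcal H^a}\lesssim N^{d/2-a}\|h\|_K\|f^*\|_{\mathcal H^a}.$$
Thus $\|h\|_2\lesssim N^{-d/2}\|h\|_K\lesssim N^{-a}\|f^*\|_{\mathcal H^a}$. ∎

### A.9 Proof of Corollary 6.3

Take $N$ and $L$ as in Theorem 5.1, and note that $L^{-2\alpha_d}=N^{-1/2}$. If $g$ has one sign, then $\omega_L(g)=0$. Otherwise, the inequality $1-e^{-t}\le t^{2\alpha_d}$ and (4) give
$$\omega_L(g)\le\|g-P_Lg\|_2\le L^{-2\alpha_d}\|g\|_{\mathcal H^{2\alpha_d}}\lesssim N^{-1/2}\|f^*\|_{\mathcal H^{s+2\alpha_d}}.$$
By (3), $\Delta=0$ and $\|\hat f-f^*\|_n\le n^{-s/D}\|g\|_1^{1/2}$. Theorem 5.1 now gives statement 1.

Statement 2 is Lemma 6.1 with $k(t)=t_+$, $a=s$ and $m=n$. If a minimizer has $m$ neurons, Lemma 6.1 and statement 1 bound $m^{-2s/D}$ by a constant multiple of $(\log^3n/n)^{2s/D}$. This is statement 3. ∎

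### A.10 Proof of Theorem 6.4

In this proof, constants may depend on $(c_\ell)$. By (5), $\mathbb E\|f^*\|_{\mathcal H^a}^2<\infty$ for every $a<\nu$.

**Statement 1.** Let $\alpha=\nu-s$, so that $\alpha>\alpha_d$. The density $g$ is an even isotropic Gaussian field with $\mathbb E\|g\|_2^2<\infty$. By Theorem 5.1 and (3), it suffices to prove that $\mathbb E\,\omega_L(g)^2\lesssim1/N$.

Choose $b$ with $\alpha_d<b<\min\{\alpha,\frac12\}$, and define $r$ by $b(1+r)=2\alpha_d$. Since $\alpha_d>\frac14$, we have $0<r<1$.

The component of $g$ in even degree $\ell$ has pointwise variance $\asymp(1+\ell)^{-2\alpha-1}$. By Bernstein's inequality, its correlation at $w,w'$ is at least $1-C\ell^2|w-w'|^2$. So for any $b'$ with $b<b'<\min\{\alpha,1\}$,
$$\mathbb E(g(w)-g(w'))^2\lesssim\sum_{\ell\ge1}\ell^{-2\alpha-1}\min\{1,\ell^2|w-w'|^2\}\lesssim|w-w'|^{2b'}.$$
By Kolmogorov's continuity theorem, the $b$-Hölder seminorm $B$ of $g$ has finite moments of all orders.

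Since $\|P_Lg\|_1\ge\int\operatorname{sgn}(g)\,P_Lg\,d\tau$ and the kernel is symmetric,
$$\omega_L(g)\le\iint P_L(w,w')\big(\operatorname{sgn}g(w)-\operatorname{sgn}g(w')\big)\,g(w)\,d\tau(w)\,d\tau(w').$$
Where the integrand is nonzero, $0<|g(w)|\le|g(w)-g(w')|\le B|w-w'|^b$. At such points,
$$|g(w)|\le B^{1+r}|w-w'|^{2\alpha_d}|g(w)|^{-r}.$$
Because $2\alpha_d<1$, estimate (9) gives $\int P_L(w,w')|w-w'|^{2\alpha_d}d\tau(w')\lesssim L^{-2\alpha_d}=N^{-1/2}$. Hence
$$\omega_L(g)\lesssim N^{-1/2}B^{1+r}J,\qquad J:=\int|g|^{-r}d\tau .$$

It remains to show that $\mathbb E[B^{2+2r}J^2]<\infty$. Choose $q>1$ with $rq<1$. Let $\varsigma(w,w')^2$ be the conditional variance of $g(w')$ given $g(w)$. A Gaussian variable $Y$ with variance $\varsigma^2$ and any mean satisfies $\mathbb E|Y|^{-rq}\lesssim\varsigma^{-rq}$. Hölder's inequality, followed by conditioning on $g(w)$, gives
$$\mathbb E[B^{2+2r}J^2]\lesssim\iint\big(\mathbb E|g(w)g(w')|^{-rq}\big)^{1/q}d\tau\,d\tau\lesssim\iint\varsigma(w,w')^{-r}d\tau\,d\tau .$$

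Now $\varsigma^2=\min_y\operatorname{Var}(g(w')-y\,g(w))$. The harmonic components are independent, so this is at least the same quantity for the component of degree two. That component has correlation $(dt^2-1)/(d-1)$, where $t=w^\top w'$. Therefore
$$\varsigma^2\gtrsim1-\Big(\frac{dt^2-1}{d-1}\Big)^2\ge t^2(1-t^2).$$
With $t=\cos\phi$, the last double integral is at most $C\int_0^\pi|\sin2\phi|^{-r}d\phi$. This is finite because $r<1$.

**Statement 2.** Fix the inputs. The posterior mean of $f^*$ has the least expected squared error among all estimators. It is linear in the $n$ labels, so it lies in a fixed space of dimension at most $n$. By Ky Fan's principle, its expected squared error is at least the sum of the covariance eigenvalues after the largest $n$. The $j$-th eigenvalue is $\asymp j^{-1-2\nu/D}$. Every estimator therefore satisfies
$$\bar\epsilon(n)\gtrsim n^{-2\nu/D}. \tag{17}$$
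This proves the claim for $\nu\le s$.

For $\nu>s$, the density $g$ is almost surely a nonzero element of $L^2$. Let $e_m(f^*)$ be the $L^2$ distance from $f^*$ to the networks with at most $m$ neurons. By Lemma 6.1, the random variable $\inf_m m^{s/D}e_m(f^*)$ is almost surely positive. Its second moment is a positive constant, so $\bar\epsilon(n)\gtrsim n^{-2s/D}$.

**Statement 3.** For the upper bound, apply Lemma 6.2 with $a=d$ if $\nu>d$, and with $a$ arbitrarily close to $\nu$ from below otherwise. For $\nu\le d$, the lower bound is (17). For $\nu>d$, the NTK predictor is a combination of $n$ kernel sections. The argument for statement 2 then applies with $k$ equal to the NTK and $a=d$. ∎
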